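# Dual Certificates for Strict Convex Inequalities and Set Containments in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems of arbitrarily many weak and strict inequalities, given by proper convex lower semicontinuous functions on a Banach space, are studied without constraint qualifications. In infinite dimensions, the main results assume that all but countably many strict constraints are subdifferentiable at their zeros, as real-valued constraints are. In a Hilbert space of any dimension, such a system is inconsistent exactly when nonnegative combinations and limits produce either the inequality $0<0$ or uncountably many strict homogeneous linear inequalities with pairwise orthogonal normals. An analogous alternative holds in all weakly Lindelöf determined spaces, hence in all reflexive spaces. It yields dual characterizations of the containment of the solution set in a set described by weak and strict, convex and reverse-convex inequalities. It also shows that, in these spaces, a family of evenly convex sets has a common point if every subfamily with at most $\aleph_1$ members has one. The assumption on the strict constraints cannot be omitted from the alternative in any infinite-dimensional space. Among Plichko spaces, those in which certificates of size $\aleph_1$ always suffice are determined exactly.

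**Key words:** Set containment, strict convex inequalities, existence theorems, evenly convex sets, nonseparable Banach spaces, Helly-type theorems.

## 1 Introduction

Let $X$ be a real Banach space, and let

$$F:=\{x\in X\mid f_t(x)<0,\ \forall t\in S;\ f_t(x)\le 0,\ \forall t\in W\}\tag{1.1}$$

and

$$G:=\left\{x\in X\ \middle|\ \begin{array}{ll} g_i(x)\le 0,\ \forall i\in I; & g_i(x)<0,\ \forall i\in I';\\ h_j(x)\ge 0,\ \forall j\in J; & h_j(x)>0,\ \forall j\in J'\end{array}\right\}.\tag{1.2}$$

The index sets are disjoint and of any cardinality, $S\cup W\neq\emptyset$, and every function is proper, convex and lower semicontinuous (lsc), with values in $\mathbb R\cup\{+\infty\}$. We seek conditions on the conjugates of these functions that are equivalent to $F\subset G$.

For weak inequalities in $\mathbb R^n$, such conditions were found by Mangasarian [18] and Jeyakumar [12], with knowledge-based classification in view. Goberna, Jeyakumar and Dinh [9] admitted strict inequalities. Working in $\mathbb R^n$, they expressed dual cones and consistency tests through evenly convex hulls. Later, Suzuki [20] treated quasiconvex inequalities, and Doagooei and Mohebi [7] treated strict cone-convex inequalities in Banach spaces. The monograph [8] surveys even convexity.

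We replace evenly convex hulls by an explicit set $Z\subset X^*\times\mathbb R$. Its elements represent the linear inequalities obtained from one strict constraint by adding nonnegative combinations of all the constraints and passing to the limit. The expected test for $F=\emptyset$ is $0\in Z$, that is, a derivation of $0<0$. This test fails in nonseparable spaces: the system $\{x_\alpha>0,\ \alpha<\omega_1\}$ has no solution in $\ell^2(\omega_1)$, although each countable subsystem has one.

Our main result, Proposition 4.1, says that in Hilbert space this is the only further obstruction. It concerns *admissible* systems, which include all systems in $\mathbb R^n$ and all systems whose strict constraints are real-valued:

> An admissible system in a Hilbert space is inconsistent if and only if $0\in Z$, or $(u,0)\in Z$ for uncountably many pairwise orthogonal nonzero vectors $u$.

The same proposition gives versions for weakly Lindelöf determined spaces and for spaces of density at most $\aleph_1$. In each case $\aleph_1$ derived inequalities suffice, however large the space and the system are. This leads to a dual characterization of $F\subset G$ (Proposition 5.1). It covers the classes of systems in the dual characterizations and existence theorems of [9], as well as sets $F$ that are not evenly convex. The stability question of [9, Section 4] is not considered here.

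The finite-dimensional, countable and separable cases rest on a known idea: a suitable convex series behaves like a relative interior point. It underlies the results of Rolewicz [19] and Borwein and Lewis [1] on nonsupport points, the description of evenly convex sets in separable spaces by Daniilidis and Martínez-Legaz [4], and the Kreps–Yan theorem (see [13]). The closest nonseparable result is that of Borwein and Vanderwerff [2], who obtain an uncountable semi-biorthogonal system from a closed convex set consisting of proper support points. Such a system gives information on the space, but need not prove that the given constraints are inconsistent. To our knowledge, Propositions 3.2, 4.1 and 6.3 and their nonseparable consequences are new.

Section 2 collects notation and tools. Section 3 gives existence theorems valid in every Banach space, and Section 4 derives the main result. Section 5 applies these theorems to containments and strict dual cones. Section 6 shows how far the hypotheses are needed.

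## 2 Preliminaries: Conjugates, Convex Series and Supports

The dual $X^*$ carries the weak\* topology, and closures in $X^*\times\mathbb R$ refer to the product topology. For convex sets and reflexive $X$, they are norm closures. We write $\operatorname{co}A$ for the convex hull of $A$ and $\operatorname{coneco}A$ for the smallest convex cone containing $A\cup\{0\}$. "Countable" includes "finite".

A subset of $X$ is **evenly convex** if it is an intersection of open halfspaces. Open convex sets and closed convex sets are examples. The **evenly convex hull** $\operatorname{eco}A$ is the smallest evenly convex set containing $A$.

Each $z=(u,b)\in X^*\times\mathbb R$ defines an affine function $z[x]:=u(x)-b$. If $f$ is proper, convex and lsc, with conjugate $f^*$, then

$$\operatorname{epi}f^*=\{z\mid z[x]\le f(x),\ \forall x\in X\},\qquad f(x)=\sup_{z\in\operatorname{epi}f^*}z[x].\tag{2.1}$$

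If $f$ is also real-valued, it is continuous and its subdifferential $\partial f(x)$ is never empty.

We use the following facts on weak inequalities.

**Proposition 2.1** ([5, Theorem 3.1]; [6, Corollary 5.1, Lemmas 4.2 and 4.3, formula (2.4)]) *Let $f_t$, $t\in T\ne\emptyset$, be proper, convex and lsc. Put $C=\{x\mid f_t(x)\le0,\ \forall t\in T\}$ and*

$$K=\operatorname{cl}\operatorname{coneco}\Big[\bigcup_{t\in T}\operatorname{epi}f_t^*\cup\{(0,1)\}\Big].$$

*(i) $C\neq\emptyset$ if and only if $(0,-1)\notin K$.*

*(ii) If $C\ne\emptyset$, then $K=\{z\mid z[x]\le0,\ \forall x\in C\}$.*

*(iii) If $f$ is proper, convex and lsc, and $C\cap\operatorname{dom}f\neq\emptyset$, then*
$$\operatorname{cl}(\operatorname{epi}f^*+K)=\{z\mid z[x]\le f(x),\ \forall x\in C\}.$$

*(iv) If $\varphi=\sup_{t\in T}f_t$ is proper, then $\operatorname{epi}\varphi^*=\operatorname{cl}\operatorname{co}\bigcup_{t\in T}\operatorname{epi}f_t^*$.*

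The convex series argument will be needed in this form.

**Proposition 2.2** *Let $A$ be a nonempty countable subset of a closed convex set $C\subset X$. There is $\bar x\in C$ such that every convex function $f:X\to\mathbb R\cup\{+\infty\}$ with $f\le0$ on $C$ and $f(\bar x)=0$ vanishes on $A$.*

**Proof.** Write $A=\{a_k\mid k\in\mathbb N\}$, allowing repetitions. Choose $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_k\|a_k\|<\infty$. The points

$$\bar x:=\sum_k\lambda_ka_k,\qquad w_k:=(1-\lambda_k)^{-1}\sum_{m\ne k}\lambda_ma_m$$

exist by completeness. They lie in $C$, being limits of convex combinations of points of $A$. Since $\bar x=\lambda_ka_k+(1-\lambda_k)w_k$, we get $0=f(\bar x)\le\lambda_kf(a_k)\le0$. $\square$

Given $\Gamma\subset X$ with dense linear span, the **support** of $u\in X^*$ is $\operatorname{supp}u:=\{\gamma\in\Gamma\mid u(\gamma)\ne0\}$. The space $X$ is **weakly Lindelöf determined (WLD)** if $\Gamma$ can be chosen so that every support is countable. Weakly compactly generated spaces are WLD. They include the separable spaces, the reflexive spaces, $c_0(\Lambda)$ for any set $\Lambda$, and $L^1(\mu)$ for $\sigma$-finite $\mu$. Every WLD space is Lindelöf in its weak topology. See [11, 14] for these facts.

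We call $X$ **$\aleph_1$-supported** if $\Gamma$ can be chosen so that every support has cardinality at most $\aleph_1$. This class contains all WLD spaces and all spaces of density at most $\aleph_1$.

A family $(u_\alpha)_{\alpha<\omega_1}$ in $X^*$, with repetitions allowed, is **vanishing** if, for each $x\in X$, we have $u_\alpha(x)=0$ for all but countably many $\alpha$. It suffices to check this for $x\in\Gamma$, because each point of $X$ lies in the closed span of a countable subset of $\Gamma$.

## 3 Existence Theorems in Arbitrary Banach Spaces

Let

$$\xi=\{f_t(x)<0,\ t\in S;\ f_t(x)\le0,\ t\in W\}$$

be the system defining $F$. The consistency tests that we extend cover the following situations.

**Case 1:** $S=\emptyset$ (Proposition 2.1(i)).

**Case 2:** $X=\mathbb R^n$ and all the functions are affine [10].

**Case 3:** $X=\mathbb R^n$ and each $f_t$, $t\in S$, is the maximum of a compact family of affine functions, for instance a real-valued sublinear function minus a constant [9, Propositions 6.1–6.3].

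From now on, $C$ and $K$ are as in Proposition 2.1, with $T=S\cup W$. Thus $C$ is the solution set obtained by relaxing every strict inequality to a weak one. The **test set** of $\xi$ is

$$Z:=\big((0,1)+K\big)\ \cup\ \bigcup_{t\in S}\operatorname{cl}\big(\operatorname{epi}f_t^*+K\big).\tag{3.1}$$

The first term corresponds to the trivial constraint $-1<0$. Proposition 2.1 gives

$$z[x]<0\quad\text{for all }z\in Z,\ x\in F,\tag{3.2}$$

and

$$0\notin Z\iff C\ne\emptyset\text{ and each }t\in S\text{ has a point }y_t\in C\text{ with }f_t(y_t)<0.\tag{3.3}$$

Our first test needs no further hypothesis, but it involves a countable cover of $S$. It is modelled on Kelley's criterion for strictly positive measures [15].

**Proposition 3.1** *The system $\xi$ is consistent if and only if $(0,-1)\notin K$ and $S$ is the union of countably many nonempty sets $S_k$ such that*

$$0\notin\operatorname{cl}\Big[\operatorname{co}\Big(\bigcup_{t\in S_k}\operatorname{epi}f_t^*\Big)+K\Big].\tag{3.4}$$

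**Proof.** By Proposition 2.1(i), we may assume $C\neq\emptyset$ and $S\ne\emptyset$. For nonempty $S_k\subset S$, the function $\varphi_k:=\sup_{t\in S_k}f_t$ is proper, convex, lsc and nonpositive on $C$. By Proposition 2.1(iii) and (iv), condition (3.4) means that $\varphi_k(a_k)<0$ for some $a_k\in C$.

If $x\in F$, the nonempty sets among $\{t\in S\mid f_t(x)\le-1/k\}$, $k\ge1$, therefore form the required cover. Conversely, given a cover, apply Proposition 2.2 to the set of points $a_k$. No $f_t$, $t\in S$, vanishes on this whole set, so $\bar x\in F$. $\square$

**Corollary 3.1** *If $S$ is countable or $\dim X<\infty$, then $\xi$ is inconsistent if and only if $0\in Z$.*

**Proof.** By (3.2), $0\in Z$ implies $F=\emptyset$. Suppose $0\notin Z$. If $S$ is countable, use Proposition 3.1 with singletons. If $\dim X<\infty$, take $\bar x$ in the relative interior of $C$. For each $t\in S$ we can write $\bar x=\lambda y_t+(1-\lambda)w$, with $y_t$ as in (3.3), $w\in C$ and $0<\lambda<1$. Hence $f_t(\bar x)<0$, and $\bar x\in F$. $\square$

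Put

$$S_0:=\{t\in S\mid \text{there is }x\in X\text{ with }f_t(x)=0\text{ and }\partial f_t(x)=\emptyset\}.$$

We call $\xi$ **admissible** if $S_0$ is countable or $\dim X<\infty$. This imposes no relation between different constraints. It is preserved when we add any number of weak inequalities or countably many strict ones.

We call a subset of $X^*\times\mathbb R$ **annihilating** if, for every separable subspace $Y\subset X$, it contains a point $(u,0)$ with $u|_Y=0$. The next result is the key step of the paper.

**Proposition 3.2** *An admissible system is inconsistent if and only if its test set is annihilating.*

**Proof.** If $x\in F$, then (3.2) shows that the defining condition fails for $Y=\mathbb Rx$.

Conversely, let $F=\emptyset$ and let $Y$ be a separable subspace. If $0\in Z$, take $u=0$. So assume $0\notin Z$. By Corollary 3.1, $X$ is infinite-dimensional, and hence $S_0$ is countable. Take points $y_t$ as in (3.3), fix $c\in C$, and enlarge $Y$ so that $c\in Y$.

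Let $L:=\operatorname{span}(C-c)$. There is a countable set $A\subset C$, containing $c$ and all $y_t$ with $t\in S_0$, such that $L_A:=\operatorname{span}(A-c)$ satisfies

$$d(y,L_A)=d(y,L)\quad\text{for all }y\in Y.\tag{3.5}$$

Indeed, for each $y$ in a countable dense subset of $Y$ and each $m\ge1$, choose $l\in L$ with $\|y-l\|<d(y,L)+1/m$. Put into $A$ the finitely many points of $C$ needed to express $l$. Then (3.5) holds on the dense subset, and on $Y$ by continuity.

Let $\bar x\in C$ be given by Proposition 2.2. Since $\bar x\notin F$, some $t\in S$ has $f_t(\bar x)=0$. Then $f_t$ vanishes on $A$, so $t\notin S_0$. Choose $v\in\partial f_t(\bar x)$. We have

$$v(x-\bar x)\le f_t(x)\le0\quad\text{for all }x\in C.\tag{3.6}$$

By the choice of $\bar x$, the affine function $v(\cdot-\bar x)$ also vanishes on $A$. Thus $v(c)=v(\bar x)$ and $v=0$ on $L_A$.

For $l\in L$, $y\in Y$ and $l'\in L_A$,

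$$|v(l)|=|v(l-l')|\le\|v\|\,\big(\|l-y\|+\|y-l'\|\big).$$

By (3.5), the infimum of $\|y-l'\|$ over $l'\in L_A$ is at most $\|l-y\|$. Therefore

$$|v(l)|\le2\|v\|\,\|l-y\|\quad\text{for all }l\in L,\ y\in Y.$$

So $l-y\mapsto v(l)$ is a well-defined bounded linear functional on $L+Y$. Let $u\in X^*$ be a Hahn–Banach extension. Then $u=0$ on $Y$ and $u=v$ on $L$. Since $c\in Y$, (3.6) gives, for every $x\in C$,

$$u(x)=u(x-c)=v(x-c)=v(x-\bar x)\le f_t(x).$$

By Proposition 2.1(iii), $(u,0)\in\operatorname{cl}(\operatorname{epi}f_t^*+K)\subset Z$. $\square$

Taking $Y=X$ gives the separable case.

**Corollary 3.2** *An admissible system in a separable Banach space is inconsistent if and only if $0\in Z$.*

## 4 Existence Theorems in Nonseparable Spaces

A **certificate** for $\xi$ is a vanishing family $(u_\alpha)_{\alpha<\omega_1}$ with $(u_\alpha,0)\in Z$ for all $\alpha$. If $0\in Z$, the zero family is one. A system with a certificate is inconsistent, since by (3.2) a solution $x$ would satisfy $u_\alpha(x)<0$ for every $\alpha$.

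**Proposition 4.1** *Let $\xi$ be admissible.*

*(i) If $X$ is $\aleph_1$-supported, then $\xi$ is inconsistent if and only if it has a certificate.*

*(ii) Let $X$ be WLD, with $\Gamma$ chosen so that all supports are countable. Then $\xi$ is inconsistent if and only if $0\in Z$, or $(u,0)\in Z$ for uncountably many nonzero functionals $u$ with pairwise disjoint supports.*

*(iii) Let $X$ be a Hilbert space, identified with $X^*$. Then $\xi$ is inconsistent if and only if $0\in Z$, or $(u,0)\in Z$ for uncountably many pairwise orthogonal nonzero vectors $u$.*

**Proof.** A family of $\aleph_1$ disjointly supported functionals is vanishing. So is a family of $\aleph_1$ pairwise orthogonal vectors, by Bessel's inequality. Hence each dual condition provides a certificate and implies inconsistency.

Now let $\xi$ be inconsistent. By Proposition 3.2, for every countable $E\subset X$ there is $(u,0)\in Z$ with $u=0$ on $E$. We use this to choose $(u_\alpha,0)\in Z$ by recursion on $\alpha<\omega_1$.

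(i) Once $u_\beta$ has been chosen, list $\operatorname{supp}u_\beta\cup\{0\}$ as $\{\gamma_{\beta,\zeta}\mid\zeta<\omega_1\}$, allowing repetitions. At stage $\alpha$, choose $u_\alpha$ equal to zero on the countable set

$$\{\gamma_{\beta,\zeta}\mid\beta<\alpha,\ \zeta<\alpha\}.$$

Let $\gamma\in\Gamma$. Either $u_\alpha(\gamma)=0$ for every $\alpha$, or $\gamma=\gamma_{\beta,\zeta}$ for some $\beta,\zeta<\omega_1$. In the second case $u_\alpha(\gamma)=0$ for all $\alpha>\max\{\beta,\zeta\}$. So the family is vanishing.

(ii) Assume $0\notin Z$. Choose $u_\alpha$ equal to zero on the countable set $\bigcup_{\beta<\alpha}\operatorname{supp}u_\beta$. These functionals are nonzero and have pairwise disjoint supports.

(iii) Assume $0\notin Z$. Choose $u_\alpha$ orthogonal to the countable set $\{u_\beta\mid\beta<\alpha\}$. Again every $u_\alpha$ is nonzero. $\square$

The orthogonal vectors need not be normals of the given constraints.

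**Example 4.1** In $\ell^2(\omega_1)$, with unit vectors $e_\alpha$, consider

$$\xi=\{\varepsilon_\alpha x_0-x_\alpha<0,\ 0<\alpha<\omega_1\},$$

where $\varepsilon_\alpha=\pm1$ and each sign occurs infinitely often. No two normals are orthogonal. Every countable subsystem has a solution with $x_0=0$.

The relaxed inequalities force $\pm x_0\le0$, so $C=\{x\mid x_0=0;\ x_\alpha\ge0,\ \forall\alpha>0\}$. Taking $y_\alpha=e_\alpha$ in (3.3) shows that $0\notin Z$. However, $(-e_\alpha,0)\in Z$ for all $\alpha>0$, by Proposition 2.1(iii). Hence $\xi$ is inconsistent.

Intersection theorems involving infinite cardinals go back to Corson [3] and Klee [16]. For closed convex sets in a WLD space, the Lindelöf property reduces the existence of a common point to countable subfamilies. Example 4.1 shows that this fails for open halfspaces. The next cardinal is enough.

**Corollary 4.1** *Let $X$ be WLD. Every inconsistent admissible system has an inconsistent subsystem with at most $\aleph_1$ inequalities. Consequently, a family of evenly convex subsets of $X$ has a common point if every subfamily with at most $\aleph_1$ members has one.*

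**Proof.** The sets $C_t:=\{x\mid f_t(x)\le0\}$ are weakly closed. If $C=\emptyset$, countably many of them have empty intersection, by the Lindelöf property, and we are done.

Otherwise, take a certificate $(u_\alpha)$. By Proposition 2.1, $u_\alpha\le\varphi_\alpha$ on $C$, where $\varphi_\alpha$ is either the constant $-1$ or some $f_t$ with $t\in S$. For each $k\ge1$, the weakly closed set

$$\{x\mid\varphi_\alpha(x)\le u_\alpha(x)-1/k\}$$

is disjoint from $C$. It is therefore disjoint from the intersection of countably many sets $C_t$.

Keep the constraints with these indices, for all $\alpha$ and $k$, together with the strict constraints occurring among the $\varphi_\alpha$. There are at most $\aleph_1$ of them. A solution $x$ of this subsystem would satisfy $u_\alpha(x)\le\varphi_\alpha(x)<0$ for every $\alpha$, which is impossible.

For the last assertion, describe each set by strict linear inequalities and apply the first assertion to the union of these systems. $\square$

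We also obtain a description of evenly convex hulls. For separable spaces it reduces to a tangent cone criterion of the kind given in [4].

**Corollary 4.2** *Let $X$ be a Hilbert space, $\emptyset\ne A\subset X$ and $\bar x\in X$. Then $\bar x\in\operatorname{eco}A$ if and only if the set*

$$(A-\bar x)+\operatorname{cl}\operatorname{coneco}(A-\bar x)$$

*contains either $0$ or uncountably many pairwise orthogonal nonzero vectors.*

**Proof.** We have $\bar x\in\operatorname{eco}A$ exactly when $\{\langle a-\bar x,x\rangle<0,\ a\in A\}$ is inconsistent. Put $Q:=\operatorname{cl}\operatorname{coneco}(A-\bar x)$. For this system $K=Q\times\mathbb R_+$, so $(u,0)\in Z$ if and only if $u\in(A-\bar x)+Q$. Apply Proposition 4.1(iii). $\square$

For instance, let $P\neq\{0\}$ be a closed convex cone in a Hilbert space, with $P\cap(-P)=\{0\}$. Take $A=P\setminus\{0\}$ and $\bar x=0$. Then some continuous linear functional is strictly positive on $P\setminus\{0\}$ if and only if every orthogonal subset of $P$ is countable.

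## 5 Applications to Set Containments

For $B\subset X^*\times\mathbb R$, put

$$K_B:=\operatorname{cl}(K+\operatorname{coneco}B),\qquad Z_B:=\big((0,1)+K_B\big)\cup\bigcup_{t\in S}\operatorname{cl}(\operatorname{epi}f_t^*+K_B).$$

Then $Z_B$ is the test set of the system $\xi_B:=\xi\cup\{z[x]\le0,\ z\in B\}$. The case $F=\emptyset$ has been characterized above, so we assume consistency.

**Proposition 5.1** *Let $\xi$ be admissible and consistent, and let $G$ be as in (1.2). Then $F\subset G$ if and only if the following conditions hold.*

*(a) For each $i\in I$, $\operatorname{epi}g_i^*\subset K$.*

*(b) For each $i\in I'$ and each sequence $(z_k)_{k\ge1}$ in $\operatorname{epi}g_i^*$, the set $Z_B$ is annihilating, where $B=\{-z_k+(0,1/k)\mid k\ge1\}$.*

*(c) For each $j\in J$, the set $Z_B\cup\operatorname{cl}(B+K_B)$ is annihilating, where $B=\operatorname{epi}h_j^*$.*

*(d) For each $j\in J'$, the set $Z_B$ is annihilating, where $B=\operatorname{epi}h_j^*$.*

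*If $j\in J$ and $F\cap\operatorname{dom}h_j\ne\emptyset$, the condition in (c) is equivalent to $0\in\operatorname{cl}(\operatorname{epi}h_j^*+K)$.*

**Proof.** We show that each condition expresses the validity on $F$ of the corresponding inequality. By convexity,

$$(1-\lambda)y+\lambda x\in F\quad\text{for }x\in F,\ y\in C,\ 0<\lambda\le1.\tag{5.1}$$

In particular, $\operatorname{cl}F=C$.

(a) By lower semicontinuity, $g_i\le0$ on $F$ if and only if $g_i\le0$ on $C$. By (2.1) and Proposition 2.1(ii), this means $\operatorname{epi}g_i^*\subset K$.

(b) By (2.1), $g_i(x)\ge0$ if and only if some sequence in $\operatorname{epi}g_i^*$ satisfies $z_k[x]\ge-1/k$ for all $k$. So $g_i<0$ on $F$ if and only if all the indicated systems $\xi_B$ are inconsistent. They are admissible, and Proposition 3.2 applies.

(c) We have $h_j\ge0$ on $F$ if and only if the admissible system $\xi\cup\{h_j(x)<0\}$ is inconsistent. Its test set is $Z_B\cup\operatorname{cl}(B+K_B)$, and Proposition 3.2 applies.

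(d) By (2.1), $h_j>0$ on $F$ if and only if $\xi_B$ is inconsistent. Apply Proposition 3.2 once more.

Finally, let $x\in F\cap\operatorname{dom}h_j$. If $h_j(y)<0$ for some $y\in C$, then $h_j$ is negative at the point (5.1) for small $\lambda$. Thus $h_j\ge0$ on $F$ if and only if $h_j\ge0$ on $C$, and Proposition 2.1(iii) gives the last assertion. $\square$

The **strict dual cone** introduced in [9] is $K^<:=\{z\mid z[x]<0,\ \forall x\in F\}$. It can now be computed without evenly convex hulls.

**Corollary 5.1** *If $\xi$ is admissible and consistent, then*

$$K^<=\{z\in X^*\times\mathbb R\mid Z_{\{-z\}}\text{ is annihilating}\}.$$

*For real-valued $g_i$, the condition in (b) is equivalent to $\operatorname{epi}g_i^*\subset K^<$.*

**Proof.** We have $z\in K^<$ if and only if $\xi_{\{-z\}}$ is inconsistent, so Proposition 3.2 gives the formula. For real-valued $g_i$, a subgradient at $x$ shows that the supremum in (2.1) is attained. This gives the second assertion. $\square$

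All the sets required to be annihilating in these two results are test sets of admissible systems. By Corollary 3.2 and Proposition 4.1, "annihilating" can therefore be read as follows.

- In a separable space, the set contains $0$.
- In a Hilbert space, it contains $0$ or uncountably many points $(u,0)$ with pairwise orthogonal nonzero $u$.
- In a WLD space, the same holds with disjoint supports in place of orthogonality.
- In an $\aleph_1$-supported space, it contains all the points $(u_\alpha,0)$ for some vanishing family $(u_\alpha)$.

The reductions in the proof of Proposition 5.1 do not use admissibility. For a nonadmissible system, the auxiliary systems can be tested by Proposition 3.1 instead.

Even in the plane, Proposition 5.1 decides containments that $K^<$ does not determine.

**Example 5.1** Let $f(x)=x_1-\sqrt{x_2}$ for $x_2\ge0$ and $f(x)=+\infty$ otherwise. Let $F=\{x\in\mathbb R^2\mid f(x)<0\}$ and $G=\{x\mid\|x\|>0\}$.

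The set $F$ contains $(-s,0)$ and $(s,4s^2)$ for all $s>0$, so every open halfplane containing $F$ contains the origin. Hence $F$ and $F\cup\{0\}$ have the same strict dual cone, although only the first lies in $G$.

For $h=\|\cdot\|$ and $B=\operatorname{epi}h^*$, we have $K_B=\mathbb R^2\times\mathbb R_+$. Since $f^*(1,-s)=1/(4s)$ for $s>0$, the point $0$ belongs to $\operatorname{cl}(\operatorname{epi}f^*+K_B)$. Thus (d) confirms $F\subset G$.

## 6 Sharpness of the Existence Theorems

We first show that admissibility cannot be omitted from Propositions 3.2 and 4.1.

**Proposition 6.1** *Every infinite-dimensional Banach space carries an inconsistent system of $\aleph_1$ strict inequalities, given by proper convex lsc functions, whose test set is not annihilating and which has no certificate.*

**Proof.** Take a sequence $(e_k)_{k\ge0}$ in $X$ that has biorthogonal functionals and satisfies $\|e_k\|\le2^{-k}$. For a Borel probability measure $\mu$ on $[0,1]$, put

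$$\Phi(\mu):=\sum_{k\ge0}\Big(\int s^k\,d\mu(s)\Big)e_k.$$

This map is affine and weak\*-to-norm continuous. It is injective, because moments determine $\mu$. So it is a homeomorphism onto a compact convex set $D$.

Take $S\subset[0,1]$ of cardinality $\aleph_1$. For $t\in S$, define $f_t(\Phi(\mu)):=-\mu(\{t\})$, and $f_t:=+\infty$ outside $D$. Since $\mu\mapsto\mu(\{t\})$ is affine and upper semicontinuous, $f_t$ is proper, convex and lsc. The system $\{f_t(x)<0,\ t\in S\}$ is inconsistent, because a probability measure has only countably many atoms.

Here $C=D$, and each $f_t$ takes the value $-1$ on $D$. By Proposition 2.1, no $(u,0)\in Z$ has $u=0$ on the separable subspace $\operatorname{span}D$. Every vanishing family has a member equal to zero on that subspace, so there is no certificate. $\square$

Next we identify the spaces in which the test $0\in Z$ suffices. A point $p$ of a convex set is a **proper support point** if some $v\in X^*$, not constant on the set, attains its maximum over the set at $p$. A **support set** is a nonempty closed convex set consisting of proper support points.

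**Proposition 6.2** *For a Banach space $X$, the following are equivalent.*

*(i) Every inconsistent admissible system satisfies $0\in Z$.*

*(ii) Every inconsistent system with continuous affine constraints satisfies $0\in Z$.*

*(iii) $X$ contains no support set.*

**Proof.** Clearly (i) implies (ii).

Let $D$ be a support set, with a corresponding functional $v_p$ for each $p\in D$. Describe $D$ by weak linear inequalities and add $v_p(x-p)<0$ for all $p\in D$. This system is inconsistent and has $C=D$. By (3.3), $0\notin Z$. So (ii) implies (iii).

Assume (iii), and let $\xi$ be admissible with $0\notin Z$. We show that $F\neq\emptyset$. By Corollary 3.1 we may assume $\dim X=\infty$, so that $S_0$ is countable. Choose $p\in C$ that is not a proper support point of $C$. Apply Proposition 2.2 to $\{p\}\cup\{y_t\mid t\in S_0\}$.

Suppose $f_t(\bar x)=0$ for some $t\in S$. Then $t\notin S_0$, so some $v\in X^*$ satisfies (3.6), and $v(p-\bar x)=0$ by the choice of $\bar x$. Thus $v$ attains its maximum over $C$ at $p$, and must be constant on $C$. By (3.6), $f_t=0$ on $C$, contradicting $f_t(y_t)<0$. Hence $\bar x\in F$. $\square$

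Under Martin's Maximum, every nonseparable Banach space has a support set [21, 2], so (i) is then equivalent to separability. It is also consistent with ZFC that some nonseparable space has no support set [17, 21], and such a space satisfies (i). Proposition 4.1 uses no additional axiom.

Finally, we examine the assumption on $X$ in Proposition 4.1(i). The space $X$ is a **Plichko space** if there are a set $\Gamma\subset X$ with dense span and a number $r\ge1$ such that

$$\|x\|\le r\sup\{u(x)\mid\|u\|\le1,\ \operatorname{supp}u\text{ countable}\}\quad\text{for all }x\in X.\tag{6.1}$$

This class contains the WLD spaces and all spaces $\ell^1(\Lambda)$. The construction of projections in the next proof is standard for this class (see [11, 14]).

**Proposition 6.3** *Let $X$ be a Plichko space, with $\Gamma$ as in (6.1). The following are equivalent.*

*(i) Every support with respect to $\Gamma$ has cardinality at most $\aleph_1$.*

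*(ii) $X$ is $\aleph_1$-supported.*

*(iii) Every inconsistent admissible system has a certificate.*

*(iv) Every inconsistent system of strict homogeneous inequalities given by elements of $X^*$ has a certificate.*

**Proof.** In view of Proposition 4.1, only (iv) $\Rightarrow$ (i) needs proof. Suppose that $v\in X^*$ has $|\operatorname{supp}v|\ge\aleph_2$. After changing signs of elements of $\Gamma$, we may assume $v\ge0$ on $\Gamma$.

For each rational linear combination $y$ of elements of $\Gamma$, fix a countably supported $u_y$ with $\|u_y\|\le1$ and $\|y\|\le2r\,u_y(y)$. Call $\Delta\subset\Gamma$ *saturated* if $\operatorname{supp}u_y\subset\Delta$ for every rational linear combination $y$ of elements of $\Delta$. Unions of chains of saturated sets are saturated. By adding the required supports in countably many steps, every subset of $\Gamma$ of cardinality at most $\aleph_1$ can be enlarged to a saturated set of cardinality at most $\aleph_1$.

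Let $\Delta$ be saturated, let $y$ be a rational linear combination of its elements, and let $w\in\operatorname{span}(\Gamma\setminus\Delta)$. Then $u_y(w)=0$, so

$$\|y\|\le2r\,u_y(y+w)\le2r\|y+w\|.$$

By continuity, $\|y\|\le2r\|y+w\|$ for all $y\in\operatorname{span}\Delta$. Hence there is a bounded projection $P_\Delta$ on $X$ that fixes the points of $\Delta$ and is zero on $\Gamma\setminus\Delta$.

By recursion, choose an increasing chain $(\Delta_\beta)_{\beta<\omega_2}$ of saturated sets of cardinality at most $\aleph_1$, together with points

$$\gamma_\beta\in(\Delta_{\beta+1}\setminus\Delta_\beta)\cap\operatorname{supp}v.$$

Put $\Delta:=\bigcup_{\beta<\omega_2}\Delta_\beta$ and $v_\beta:=v\circ(P_\Delta-P_{\Delta_\beta})$. Then $v_\beta=v$ on $\Delta\setminus\Delta_\beta$, and $v_\beta=0$ on the rest of $\Gamma$. Consider

$$\xi=\{-v_\beta(x)<0,\ \beta<\omega_2\}.\tag{6.2}$$

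For each $\gamma\in\Gamma$, we have $v_\beta(\gamma)=0$ for all large $\beta$. Each $x\in X$ lies in the closed span of countably many elements of $\Gamma$, so the same is true of $x$. Thus $\xi$ is inconsistent. Also $\Gamma\cup\{0\}\subset C$.

Suppose that $(u_\alpha)_{\alpha<\omega_1}$ is a certificate. Since $0\in C$, no $(u_\alpha,0)$ lies in $(0,1)+K$. So $u_\alpha\le-v_{\beta(\alpha)}$ on $C$ for some $\beta(\alpha)<\omega_2$. Choose $\beta<\omega_2$ above all the $\beta(\alpha)$. Then

$$u_\alpha(\gamma_\beta)\le-v_{\beta(\alpha)}(\gamma_\beta)=-v(\gamma_\beta)<0\quad\text{for all }\alpha<\omega_1.$$

So the family is not vanishing, a contradiction. Hence (iv) fails. $\square$

**Example 6.1** In $\ell^1(\omega_2)$, take the unit vectors as $\Gamma$ and the summing functional as $v$. Then (6.2) is an inconsistent linear system without a certificate. Each subsystem with at most $\aleph_1$ inequalities is solved by some $\gamma_\beta$. So neither Proposition 4.1(i) nor Corollary 4.1 extends to all Banach spaces.

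**Example 6.2** In $\ell^\infty$, every inconsistent admissible system has a certificate if and only if the continuum hypothesis holds. Under that hypothesis, $\ell^\infty$ has density $\aleph_1$ and Proposition 4.1(i) applies.

Otherwise, since $\ell^\infty$ contains $\ell^1(2^{\aleph_0})$ isometrically, it contains a copy $E$ of $\ell^1(\omega_2)$. Extend the functionals of Example 6.1 to $\ell^\infty$ and add weak linear inequalities describing $E$. The resulting system is inconsistent, and the last paragraph of the proof of Proposition 6.3 shows that it has no certificate.
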